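\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\sG}{\mathsf G}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Freezing Rate of the Overlaps and the Gap Between\\ Nearly Orthogonal States in the L\'evy Spin Glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the L\'evy spin glass with symmetric couplings of tail index $0<\alpha<2$ and no external field, in the limit of large volume. For $1<\alpha<2$, Chen, Kim and Sen proved that the mean square overlap of $2k$ replicas tends to one as the temperature $T$ tends to zero. We show that for every $0<\alpha<2$ and all small $T$, its distance from one lies between two constant multiples of $\min\{1,T\ln(2k)\}$. The lower bound comes from macroscopic excitations. For fixed $r\ge1$ and $0<q<r^{-1/2}$, and all small $T$, the probability that $r+1$ replicas have all their pairwise overlaps in $[-q,q]$ is of order $T^r$. At zero temperature, the probability that there are $r+1$ such configurations with total excitation energy at most $\Delta\le1$ is of order $\Delta^r$. In particular, replica symmetry is broken at every sufficiently low positive temperature: the squared overlap has thermal and sample-to-sample variances of order $T$.
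\end{abstract}

\tableofcontents

\section{Introduction}

The L\'evy spin glass of Cizeau and Bouchaud \cite{CB} is a fully connected Ising model whose couplings have a power-law tail of index $0<\alpha<2$. Each spin has a few bonds of order one, as in a diluted model, and many weak bonds, as in the Sherrington--Kirkpatrick (SK) model. Physicists have not always agreed about its low temperature phase. It was suggested in \cite{CB} that replica symmetry is restored as the temperature goes to zero, while later computations \cite{JEM,NMB} point to a broken symmetry.

The mathematical study of the model is recent. Jagannath and Lopatto \cite{JL} proved that the free energy has a limit for $1<\alpha<2$, and Gheissari and Grant \cite{GG} described the metastability of the dynamics for $\alpha<1$. Our starting point is the work of Chen, Kim and Sen \cite{CKS}. For $1<\alpha<2$, they showed that the site and bond overlaps concentrate at high temperature, and that the overlap $R_{2k}$ of $2k$ replicas freezes as the inverse temperature $\beta$ grows:
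\begin{equation}\label{eq:CKS}
\lim_{\beta\to\infty}\liminf_{N\to\infty}\E\la R_{2k}^2\ra=1.
\end{equation}
See \cite[Theorem 2.4]{CKS}. Their argument bounds the distance from one by $C_k\beta^{1-\alpha}$. Among their open problems are the behavior of the overlaps for $\alpha\le1$ and the prediction that the overlap has a nontrivial distribution at low temperature.

In this paper we determine how far \eqref{eq:CKS} can be improved. It holds for all $0<\alpha<2$, and for large $\beta$ the distance from one has the exact order $\min\{1,\beta^{-1}\ln(2k)\}$. The main work is the lower bound. We show that in a fraction of order $1/\beta$ of the samples, two nearly orthogonal regions both carry Gibbs mass of order one. More generally, $r+1$ such regions do so in a fraction of order $\beta^{-r}$ of the samples. The estimates are uniform down to zero temperature. There they say that nearly orthogonal configurations are typically found at energy $O(1)$ above the ground state, and they give the order of the probability that this energy is small. It also follows that the concentration results of \cite{CKS} do not extend to low temperature.

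These orders are those predicted by the Parisi picture \cite{MPV}. In that picture, $r+1$ replicas have pairwise overlaps below $q$ with probability $x(q)^r$, and $x(q)$ is of order $1/\beta$. For the SK and related Gaussian models, the overlaps can be studied through the Parisi formula; see \cite{AL,Lop} for recent results. For diluted models, Panchenko \cite{Pan} has derived the M\'ezard--Parisi ansatz after a small perturbation of the Hamiltonian. That ansatz allows a trivial hierarchy, so by itself it gives no lower bound of our kind. Nearly orthogonal configurations within energy $o(N)$ of the ground state were obtained for Gaussian mean-field models in \cite{Cha09,CHL}.

The closest result that we know is due to Franz, Parisi and Ricci-Tersenghi \cite{FPR}. They prove that the squared overlap has variance of order $1/\beta$ at low temperature in one-dimensional long-range models with Gaussian couplings. We share with them the idea of tuning couplings to produce ties, at the price of a factor $1/\beta$ for each tie. Their argument uses Gaussian interpolation and integration by parts, which are not available here.

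Our lower bound has two steps. First we show that reversing a bounded number of bonds moves the Gibbs measure to a nearly orthogonal region, uniformly in $\beta\ge1$. For this we expand the free energy in the signs of the couplings. The spectral approach, and the parity constraint on the terms of the expansion, come from Chatterjee \cite{Cha23} and Chen, Kim and Sen \cite{CKS2}. The latter paper proves disorder chaos in the L\'evy model for $1<\alpha<2$ and fixed $\beta$, under a perturbation of all couplings of strength $t\gg1/\ln N$. To reach a bounded perturbation, we combine parity with the sparsity of small subgraphs of a random graph. In the second step we store $r+1$ of the resulting states in finitely many additional bonds, by the Hebbian rule of the Hopfield model \cite{Hop}. We then adjust their strengths until the states have equal weight.

\section{Main Results and Open Problems}\label{sec:results}

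We work in the setting of \cite{CKS}. Let $0<\alpha<2$, and let $X$ be a symmetric random variable such that $x^\alpha\p(|X|>x)$ is slowly varying at infinity. Set $a_N=\inf\{x>0:N\p(|X|>x)\le1\}$. Let $J=(J_e)$ be i.i.d.\ copies of $X/a_N$, indexed by the edges $e=\{i,j\}$ of the complete graph on $[N]=\{1,\dots,N\}$. For $\sigma\in\{-1,1\}^N$, write $\sigma_e=\sigma_i\sigma_j$ and
\[
U_N(\sigma)=\sum_eJ_e\sigma_e,\qquad Z_N=\sum_\sigma e^{\beta U_N(\sigma)},\qquad G_N(\sigma)=\frac{e^{\beta U_N(\sigma)}}{Z_N}.
\]
The bracket $\la\cdot\ra$ is the average over independent samples (replicas) from $G_N$. The site overlaps are
\[
R(\sigma,\tau)=\frac1N\sum_{i=1}^N\sigma_i\tau_i,\qquad R_{2k}=\frac1N\sum_{i=1}^N\sigma_i^1\cdots\sigma_i^{2k}.
\]
For $K>0$, let $\sG_K$ be the graph of the edges with $|J_e|\ge K$. The bond overlap $Q_K=Q_K(\sigma^1,\sigma^2)$ is the average of $\sigma^1_e\sigma^2_e$ over $e\in\sG_K$, and is zero if $\sG_K$ has no edges.

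\subsection{The Overlaps at Low Temperature}

Our first theorem gives the rate in \eqref{eq:CKS}, jointly in $\beta$ and $k$.

\begin{theorem}\label{thm:rate}
Let $0<\alpha<2$. There are positive constants $c,C,\beta_0$, depending only on $\alpha$, such that for all $\beta\ge\beta_0$ and $k\ge1$,
\[
c\min\Bigl\{1,\frac{\ln(2k)}\beta\Bigr\}\le\liminf_{N\to\infty}\E\la1-R_{2k}^2\ra\le\limsup_{N\to\infty}\E\la1-R_{2k}^2\ra\le C\min\Bigl\{1,\frac{\ln(2k)}\beta\Bigr\}.
\]
\end{theorem}

For $r\ge1$ and $0<q<1$, let
\[
\cO=\cO_{r,q}=\bigl\{(\sigma^0,\dots,\sigma^r):|R(\sigma^a,\sigma^b)|\le q\text{ for all }a\ne b\bigr\}.
\]
We always take $N$ so large that this set is nonempty. The case $r=1$ of the next theorem shows that nearly orthogonal pairs of replicas already account for a positive fraction of $\E\la1-R_2^2\ra$.

\begin{theorem}\label{thm:replicas}
Let $0<\alpha<2$, $r\ge1$ and $0<q<r^{-1/2}$. There are positive constants $c,C,\beta_0$, depending only on $\alpha,r,q$, such that for all $\beta\ge\beta_0$,
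\[
c\beta^{-r}\le\liminf_{N\to\infty}\E\la\1_\cO\ra\le\limsup_{N\to\infty}\E\la\1_\cO\ra\le C\beta^{-r}.
\]
\end{theorem}

The overlaps therefore fluctuate at low temperature. We state this for $R_2^2$, which does not see the global spin flip, and for the bond overlap.

\begin{corollary}\label{cor:var}
Let $0<\alpha<2$. Let $Y=R_2^2$, or let $Y=Q_K$ with $0<K\le384^{-1/\alpha}$. There are positive constants $c,C,\beta_0$, depending only on $\alpha$ and $K$, such that for every $\beta\ge\beta_0$ and all large $N$, both
\[
\E\bigl[\la Y^2\ra-\la Y\ra^2\bigr]\qquad\text{and}\qquad\mathrm{Var}\bigl(\la Y\ra\bigr)
\]
lie between $c/\beta$ and $C/\beta$.
\end{corollary}

\subsection{The Gap Between Nearly Orthogonal States}

The lower bounds above all come from one estimate, which remains meaningful at zero temperature. Define
\[
\cE_N(\beta)=-\frac1\beta\ln\la\1_\cO\ra,\qquad
\cE_N(\infty)=\min_{(\sigma^0,\dots,\sigma^r)\in\cO}\sum_{a=0}^r\bigl(\max U_N-U_N(\sigma^a)\bigr).
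\]
Thus $\cE_N(\infty)$ is the least total excitation energy of $r+1$ configurations with pairwise overlaps in $[-q,q]$. It is not divided by any power of $N$.

\begin{theorem}\label{thm:gap}
Let $0<\alpha<2$, $r\ge1$ and $0<q<1$. There are positive constants $c,C,C_0$, depending only on $\alpha,r,q$, such that the following hold.
\begin{enumerate}
\item[(i)] For every $0<\Delta\le1$,
\[
\liminf_{N\to\infty}\ \inf_{C_0/\Delta\le\beta\le\infty}\p\bigl(\cE_N(\beta)\le\Delta\bigr)\ge c\Delta^r.
\]
\item[(ii)] If $q<r^{-1/2}$, then for every $\Delta>0$,
\[
\limsup_{N\to\infty}\ \sup_{1/\Delta\le\beta\le\infty}\p\bigl(\cE_N(\beta)\le\Delta\bigr)\le C\Delta^r.
\]
\item[(iii)] The sequence $\cE_N(\infty)$ is tight.
\end{enumerate}
\end{theorem}

All these statements hold along the full sequence of volumes, with no perturbation of the Hamiltonian and no exceptional temperatures.

\subsection{Open Problems}

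\begin{enumerate}
\item Our constants are far from optimal. Does $\cE_N(\infty)$ converge in law? For $r=1$ the Parisi picture suggests an exponential limit.
\item The condition $q<r^{-1/2}$ makes the bond variables of the $r+1$ configurations affinely independent. We expect that the upper bounds hold for every $q<1$, and that Corollary \ref{cor:var} holds for every $K>0$.
\end{enumerate}

\subsection{Structure of the Paper and Conventions}

Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:add} uses them to control the effect of adding finitely many bonds. Section \ref{sec:chaos} proves chaos under a bounded perturbation, and Section \ref{sec:lower} completes the proof of Theorem \ref{thm:gap}. The statements about overlaps are deduced in Section \ref{sec:overlap}.

In the proofs $\beta$ is finite unless we say otherwise. A term $o(1)$ tends to zero as $N\to\infty$, \emph{uniformly over the values of $\beta$ under consideration}, with all other parameters fixed. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. Constants never depend on $N$ or $\beta$. We write $W_e=|J_e|$. The only properties of the disorder that we use are its symmetry and the limits
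\begin{equation}\label{eq:H}
N\p(W_e\ge x)\to x^{-\alpha},\qquad N\E[W_e^2;W_e\le x]\to\frac{\alpha}{2-\alpha}x^{2-\alpha},\qquad x>0.
\end{equation}
These follow from regular variation; see \cite[Lemma C.1]{CKS}. In particular, our lemmas also apply to $N+1$ spins with couplings distributed as $X/a_N$.

By \eqref{eq:H}, for $0<x<x'\le\infty$, the law of $J_e$ given $x\le W_e<x'$ converges weakly to the law with density proportional to $|y|^{-1-\alpha}$ on that set. This convergence is uniform over intervals, and over any family of uniformly bounded and uniformly Lipschitz test functions.

Define the effective coupling $\kappa_e$ by $\la\sigma_e\ra=\tanh(\beta\kappa_e)$, that is,
\[
\kappa_e=\frac1{2\beta}\ln\frac{G_N(\sigma_e=1)}{G_N(\sigma_e=-1)}.
\]
Then $\kappa_e-J_e$ does not depend on $J_e$. A change of $J$ of $\ell^1$ norm $s$ multiplies every Gibbs weight by a factor in $[e^{-2\beta s},e^{2\beta s}]$. Hence $\kappa_e$ and $\cE_N(\beta)$ are Lipschitz functions of $J$ for the $\ell^1$ norm, with constants at most $2$ and $2(r+1)$.

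\section{Establishing the Upper Bounds}\label{sec:upper}

A near degeneracy that is visible on a strong bond confines the coupling of that bond to a short interval. Expansion ensures that a macroscopic degeneracy is visible on many strong bonds. The resulting bounds resemble the Wegner and Minami estimates for random operators \cite{Min,Weg}.

\subsection{The Graph of Strong Bonds}

The graph $\sG_x$ is an Erd\H os--R\'enyi graph whose mean degree tends to $x^{-\alpha}$. For disjoint sets $A,B$, let $n_x(A,B)$ be the number of its edges between them.

\begin{lemma}\label{lem:graph}
\begin{enumerate}
\item[(a)] Let $0<\gamma\le1/4$ and $x^{-\alpha}\ge300\ln(2e/\gamma)$. W.h.p., $n_x(B',B^c)\ge2|B|$ for all $B'\subseteq B\subseteq[N]$ with $\gamma N\le|B|\le3N/4$ and $|B'|\ge|B|/4$.
\item[(b)] Let $\eta>0$ and $K^{-\alpha}\ge24/\eta^2$. W.h.p., $|Q_K(\sigma,\tau)-R(\sigma,\tau)^2|\le\eta$ for all $\sigma,\tau$.
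\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $|B|=b$, then $n_x(B',B^c)$ is binomial with mean at least $x^{-\alpha}b/17\ge4b$ for large $N$. By the Chernoff bound, it is less than $2b$ with probability at most $\exp(-x^{-\alpha}b/136)\le(2e/\gamma)^{-2b}$. There are at most $(2e/\gamma)^b$ pairs $(B',B)$ with $|B|=b$. Now sum over $b\ge\gamma N$.

(b) W.h.p., $\sG_K$ has $M\ge8N/\eta^2$ edges. Given $M$, they form a uniform sample without replacement. The mean of $\sigma_e\tau_e$ over all edges of the complete graph is $R(\sigma,\tau)^2+O(1/N)$. By Hoeffding's inequality \cite{Hoe}, $Q_K(\sigma,\tau)$ differs from this mean by more than $\eta/2$ with probability at most $2e^{-M\eta^2/8}\le2e^{-N}$. There are only $2^N$ vectors $(\sigma_i\tau_i)_i$.
\end{proof}

\subsection{The Effective Coupling Between Two Spins}

Since $e^{-2|y|}\le1-\tanh^2y\le4e^{-2|y|}$, we have
\begin{equation}\label{eq:tanh}
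1-\exp\bigl(-ke^{-2\beta|y|}\bigr)\le1-\tanh^{2k}(\beta y)\le\min\bigl\{1,4ke^{-2\beta|y|}\bigr\}.
\end{equation}
Treating $|y|\le\Delta$ and $|y|>\Delta$ separately, we get
\begin{equation}\label{eq:tanh2}
1-\tanh^{2k}(\beta y)\le11e^{-|y|/\Delta}\qquad\text{if }\beta\Delta\ge1\text{ and }k\le e^{2\beta\Delta}.
\end{equation}

\begin{proposition}\label{prop:wegner}
There is $C=C(\alpha)$ such that for every $\Delta>0$, uniformly in $\beta\ge1/\Delta$,
\[
\E e^{-|\kappa_{12}|/\Delta}\le C\Delta+o(1).
\]
\end{proposition}

\begin{proof}
Since $e^{-|y|/\Delta}\le\sum_{j\ge1}e^{1-j}\1_{\{|y|\le j\Delta\}}$, it suffices to prove the same bound for $\p(|\kappa_{12}|\le\Delta)$. Take $k=\lfloor e^{2\beta\Delta}\rfloor$. By \eqref{eq:tanh}, this probability is at most $3\E[1-\la\sigma_1\sigma_2\ra^{2k}]$.

Choose $x_0=x_0(\alpha)>0$ so small that, for every $l\ge0$, Lemma \ref{lem:graph}(a) applies with $x=x_l:=2^{-l}x_0$ and $\gamma=4^{-l-2}$. Fix an integer $l_0$, and let $\mathcal F$ be the $\sigma$-field generated by $\sG_{x_0},\dots,\sG_{x_{l_0}}$. We work on the event that these graphs satisfy the conclusion of Lemma \ref{lem:graph}(a) and that $\sG_{x_0}$ has at most $x_0^{-\alpha}N$ edges. This event has high probability. With $\chi_i=\sigma_i^1\cdots\sigma_i^{2k}$, define
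\[
d(i,j)=\E\bigl[1-\la\sigma_i\sigma_j\ra^{2k}\big|\mathcal F\bigr]=2\E\bigl[\la\1_{\{\chi_i\ne\chi_j\}}\ra\big|\mathcal F\bigr].
\]
This is a pseudometric bounded by $1$. Given $\mathcal F$, the couplings are independent. The conditional law of a coupling in $\sG_{x_l}$ is one of $l+1$ laws, each of which converges to a law with density at most $C2^l$. By \eqref{eq:tanh2}, and since $\kappa_e-J_e$ does not depend on $J_e$, we get for all large $N$
\begin{equation}\label{eq:edge}
d(i,j)\le2^lA\quad\text{for }\{i,j\}\in\sG_{x_l},\ l\le l_0,\qquad\text{where }A=C\Delta.
\end{equation}

We first extract an expander, by a standard argument. Let $B$ be a largest set with $|B|\le3N/4$ and $n_{x_0}(B,B^c)\le|B|$. Lemma \ref{lem:graph}(a) gives $|B|<N/16$. Put $V=B^c$. Every nonempty $S\subseteq V$ with $|S|\le|V|/2$ satisfies $n_{x_0}(S,V\setminus S)>|S|$, because otherwise $B\cup S$ would contradict the maximality of $B$. Hence $|S||V\setminus S|\le Nn_{x_0}(S,V\setminus S)$ for all $S\subseteq V$. Apply this to $S=\{i\in V:\chi_i=1\}$ and average:
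\[
\sum_{i,j\in V}d(i,j)\le2N\sum_{\{i,j\}\in\sG_{x_0}}d(i,j)\le2x_0^{-\alpha}N^2A.
\]
By Markov's inequality, there are a vertex $v$ and a number $t_0=C'A$ such that $d(v,j)>t_0$ for at most $N/4$ vertices $j\in[N]$.

Now set $t_{l+1}=t_l+2^lA$ and $B_l=\{j:d(v,j)>t_l\}$. We claim that $|B_l|\le4^{-l-1}N$ for $l\le l_0$. This holds for $l=0$. If it holds for $l$ and fails for $l+1$, then Lemma \ref{lem:graph}(a) gives an edge of $\sG_{x_l}$ between $B_{l+1}$ and $B_l^c$. That contradicts \eqref{eq:edge} and the triangle inequality. The claim follows, and so
\[
\frac1N\sum_jd(v,j)\le t_0+\sum_{l<l_0}2^lA\,4^{-l-1}+4^{-l_0}\le C\Delta+4^{-l_0}.
\]
The average of $d(i,j)$ over all $i,j$ is at most twice this. Take expectations, use the symmetry among the sites, and let $l_0\to\infty$ after $N\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}(ii) for Finite $\beta$}

Let $\eta=(1-rq^2)/(2r)>0$, and choose $K$ with $K^{-\alpha}=24/\eta^2$. We work on the event of Lemma \ref{lem:graph}(b). Let $M$ be the number of edges of $\sG_K$. For $(\sigma^0,\dots,\sigma^r)\in\cO$, the matrix $(Q_K(\sigma^a,\sigma^b))_{a,b}$ has unit diagonal, and its other entries are at most $q^2+\eta$ in absolute value. Its eigenvalues are therefore at least $1-r(q^2+\eta)=r\eta$. It follows that the vectors $u_e=(\sigma^a_e-\sigma^0_e)_{1\le a\le r}$ satisfy $M^{-1}\sum_{e\in\sG_K}u_eu_e^{\mathsf T}\succeq r\eta I$. By the Cauchy--Binet formula,
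\[
\frac1{M^r}\sum_{e_1,\dots,e_r\in\sG_K}\det(u_{e_1},\dots,u_{e_r})^2\ge r!\,(r\eta)^r.
\]
Each squared determinant is at most $(4r)^r$. Hence a fraction at least $c_1=c_1(r,q)>0$ of them are nonzero.

For $\mathbf e=(e_1,\dots,e_r)$, let $\pi_{\mathbf e}$ be the probability, for $r+1$ replicas, that the determinant is nonzero. The same probability conditioned on $\cO$ has average at least $c_1$ over $\mathbf e$. So it is at least $c_1/2$ for a fraction at least $c_1/2$ of the tuples. Thus, if $\cE_N(\beta)\le\Delta$, a fraction at least $c_1/2$ of the tuples satisfy
\begin{equation}\label{eq:tuple}
\pi_{\mathbf e}\ge\tfrac12c_1e^{-\beta\Delta}.
\end{equation}
By Markov's inequality, it remains to show that, given $\sG_K$, a fixed tuple satisfies \eqref{eq:tuple} with probability at most $C\Delta^r+o(1)$.

We may assume that the edges of the tuple are distinct. Put $y=(J_{e_1},\dots,J_{e_r})$. The Gibbs law $g$ of $(\sigma_{e_1},\dots,\sigma_{e_r})$ is proportional to $\exp(\beta(y\cdot z+h_z))$, where $h_z\in[-\infty,\infty)$ does not depend on $y$. If \eqref{eq:tuple} holds, there are affinely independent $z^0,\dots,z^r\in\{-1,1\}^r$ with $\prod_ag(z^a)\ge c_2e^{-\beta\Delta}$. Each factor then lies in $[c_2e^{-\beta\Delta},1]$. Since $\beta\Delta\ge1$,
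\[
\bigl|y\cdot(z^a-z^0)+h_{z^a}-h_{z^0}\bigr|\le\Delta+\beta^{-1}\ln(1/c_2)\le C\Delta,\qquad1\le a\le r.
\]
The matrix with rows $z^a-z^0$ is invertible and belongs to a finite set. So $y$ lies in one of a bounded number of cubes of side $C\Delta$, whose positions depend only on the other couplings. Given $\sG_K$, the coordinates of $y$ are independent, and their law converges to one with a bounded density. This gives the required bound. \qed

\section{Establishing the Stability Under Added Bonds}\label{sec:add}

From here through Section \ref{sec:lower} we assume $\beta\ge1$. Let $e_1,\dots,e_m$ be independent uniform edges of the complete graph, and let $s_1,\dots,s_m$ be independent uniform signs. They are independent of each other and of everything else. For $x\in\mathbb R^m$, let $J^x$ be obtained from $J$ by adding $x_l$ to the coupling of $e_l$ for each $l$. The first lemma is an elementary form of stochastic stability \cite{AC}.

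\begin{lemma}\label{lem:plant}
Fix $m$ and $x\in\mathbb R^m$. If the functions $\Phi_N$ are uniformly bounded and uniformly Lipschitz for the $\ell^1$ norm, then $\E\Phi_N(J^x)-\E\Phi_N(J)\to0$.
\end{lemma}

\begin{proof}
Averaging over one added bond preserves the assumptions on $\Phi_N$, so by induction we may take $m=1$. Let $\rho>0$, and let $I\subset[x-\rho,x+\rho]$ be a closed interval of positive length that does not contain $0$. The number $D$ of edges with $J_e\in I$ is binomial with mean of order $N$. Hence $D/\E D\to1$ in $L^2$, and
\[
\E\Phi_N(J)+o(1)=\E[D\Phi_N(J)]/\E D=\E\Phi_N(\tilde J).
\]
Here $\tilde J$ is obtained by resampling $J_{e_1}$ conditionally on being in $I$. We have $\|\tilde J-J^x\|_1\le\rho+W_{e_1}$, and $W_{e_1}\to0$ in probability. Now let $\rho\downarrow0$.
\end{proof}

Since the sequence $\Phi_N$ is arbitrary, the convergence is uniform over all functions with given bounds. For a function $f$ of $\sigma$, put
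\[
\Gamma(f)=\frac1\beta\ln\la e^{\beta f}\ra.
\]
This functional is convex and increasing, and $\Gamma(f)\ge\la f\ra$. Jensen's inequality would give the next bound with an extra factor $\beta$. Proposition \ref{prop:wegner} removes that factor.

\begin{lemma}\label{lem:gain}
There is $C=C(\alpha)$ such that for all $m\ge1$ and $w>0$,
\[
\E\,\Gamma\Bigl(w\sum_{l\le m}s_l\sigma_{e_l}\Bigr)\le Cmw^2+o(1).
\]
\end{lemma}

\begin{proof}
Add the bonds one at a time. After averaging over $s_l$, the $l$-th increment is $g(\kappa_{e_l})$, where $\kappa$ refers to the system with $l-1$ added bonds and
\[
g(y)=\frac1{2\beta}\ln\frac{\cosh\beta(y+w)\cosh\beta(y-w)}{\cosh^2\beta y}=\frac1{2\beta}\ln\Bigl(1+\frac{\sinh^2\beta w}{\cosh^2\beta y}\Bigr).
\]
If $\beta w\ge1$, then $g(y)\le w\min\{1,e^{2\beta(w-|y|)}\}\le we^{1-|y|/w}$. If $\beta w<1$, then $g(y)\le4\beta w^2e^{-2\beta|y|}$. Let $\Delta$ be the first of the numbers $w,2w,4w,\dots$ that is at least $1/\beta$. It takes finitely many values as $\beta$ ranges over $[1,\infty)$, and in both cases
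\[
g(y)\le8w^2\Delta^{-1}e^{-|y|/\Delta}.
\]
Apply Lemma \ref{lem:plant} to the average of $e^{-|\kappa_e|/\Delta}$ over all edges, and then use Proposition \ref{prop:wegner}. Each increment has expectation at most $Cw^2+o(1)$.
\end{proof}

As a consequence, a finite sample of edges or sites is representative for all configurations outside a set of Gibbs mass $e^{-\beta L}$, where $L$ grows with the size of the sample.

\begin{lemma}\label{lem:sample}
There is $C=C(\alpha)$ such that the following hold for every fixed $m$.
\begin{enumerate}
\item[(a)] Let $\tau$ be a random configuration such that $(J,\tau)$ is independent of $e_1,\dots,e_m$. Put $f(\sigma)=m^{-1}\sum_l\sigma_{e_l}\tau_{e_l}-R(\sigma,\tau)^2$. Then $\E\Gamma(\sqrt m|f|)\le C+o(1)$.
\item[(b)] Let $m$ be even, and let $i_1,\dots,i_m$ be distinct vertices chosen uniformly and independently of everything else. Put $f(\sigma)=m^{-1}\sum_ls_l\sigma_{i_l}$. Then $\E\Gamma(m^{1/4}|f|)\le C+o(1)$.
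\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $(J,\tau)$, the function $f$ is an average of $m$ independent centered terms, up to a uniform error $O(1/N)$. Apply the usual symmetrization inequality to the convex functional $\Gamma$, and absorb $\tau_{e_l}$ into $s_l$. By Lemma \ref{lem:gain},
\[
\E\Gamma(\pm\sqrt mf)\le\E\,\Gamma\Bigl(\frac2{\sqrt m}\sum_ls_l\sigma_{e_l}\Bigr)+o(1)\le C+o(1).
\]
For any function $g$,
\[
\Gamma(|g|)\le\ln2+\max\{\Gamma(g),\Gamma(-g)\}\le\ln2+\Gamma(g)+\Gamma(-g)+|\la g\ra|.
\]
Take $g=\sqrt mf$, and note that $\E|\la g\ra|\le1+o(1)$ by a variance computation.

(b) We use Hoeffding's device for $U$-statistics \cite{Hoe}. With $w=2(m-1)m^{-3/2}$,
\[
m^{1/4}|f|\le1+\sqrt mf^2=1+m^{-1/2}+\operatorname{avg}_\pi\ w\sum_{\{l,l'\}\in\pi}s_ls_{l'}\sigma_{i_l}\sigma_{i_{l'}},
\]
where the average is over the perfect matchings $\pi$ of $[m]$. For each $\pi$, the $m/2$ signed edges in the sum are within total variation distance $o(1)$ of independent uniform ones. Since $w^2\le4/m$, convexity and Lemma \ref{lem:gain} finish the proof.
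\end{proof}

\section{Establishing Chaos Under a Bounded Perturbation}\label{sec:chaos}

Let $x_*=40^{1/\alpha}$. For $0<\eps<1$, call an edge \emph{weak} if $W_e<\eps$, \emph{moderate} if $\eps\le W_e\le x_*$, and \emph{heavy} if $W_e>x_*$. Let $\cM$ be the set of moderate edges. Let $J'$ be obtained from $J$ by reversing the sign of each moderate coupling independently with probability $p$. Then $J'$ has the law of $J$. Write $P\Phi(J)=\E[\Phi(J')|J]$. If $p=h/N$, the expected number of reversed signs is bounded in $N$.

\begin{proposition}\label{prop:chaos}
For every $\delta>0$ there are $\eps$ and $h$, depending only on $\alpha$ and $\delta$, such that for $p=h/N$, uniformly in $\beta\ge1$,
\[
\E\max_{\tau\in\{-1,1\}^N}P\bigl\la|R(\sigma,\tau)|\bigr\ra\le\delta+o(1).
\]
\end{proposition}

In words, no configuration computed from $J$ is appreciably correlated with a Gibbs sample for $J'$. We will show that the smoothed free energy is nearly a quadratic polynomial in the signs at a typical vertex. If a good $\tau$ existed, a small bias of these signs towards $\tau$ would produce a gain that is linear in the bias, because the spin at that vertex can follow the induced field. These two facts are incompatible.

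\subsection{The Expansion of the Free Energy in the Signs}

For a set $S$ of edges, let $v(S)$ be the number of vertices that it covers.

\begin{lemma}\label{lem:sparse}
For all $\eps,\theta\in(0,1)$ there is $\eta>0$ with the following property. W.h.p., every set $S$ of moderate and heavy edges with $|S\cap\cM|\le\eta N$ satisfies $|S|-v(S)\le\theta|S\cap\cM|$.
\end{lemma}

\begin{proof}
Suppose that a violating set has $s$ moderate edges, $t$ heavy edges and $v$ vertices. Put $a=s+t$ and $u=a-v$. Then $u>\theta s$ and $u\ge1$. For large $N$, an edge is moderate with probability at most $d/N$, where $d=2\eps^{-\alpha}$, and heavy with probability at most $1/(30N)$. The expected number of such sets is at most
\[
\Bigl(\frac{eN}v\Bigr)^v\Bigl(\frac{ev^2}{2a}\Bigr)^a2^a\Bigl(\frac dN\Bigr)^s\Bigl(\frac1{30N}\Bigr)^t\le(e^2d)^s4^{-t}\Bigl(\frac vN\Bigr)^u.
\]
Choose $\ell$ with $e^2d\le2^{\ell-1}$, and then $\eta$ with $((\ell+1)\eta)^{\theta/2}\le2^{-\ell}$. If $t\ge\ell s$, then $(e^2d)^s4^{-t}\le2^{-a}$. If $t<\ell s$, then $v/N\le(\ell+1)\eta$, and $u\ge(1+\theta s)/2$ gives $(v/N)^u\le2^{-\ell s}(v/N)^{1/2}$. In both cases the expected number is at most $2^{-a}(v/N)^{1/2}$. The sum over $s,t$ and $v<a$ is $O(N^{-1/2})$.
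\end{proof}

Let $F=\beta^{-1}\ln Z_N$. For fixed moduli $W=(W_e)$, expand it in the signs:
\[
F=\sum_S\hat F(S)\prod_{e\in S}\operatorname{sgn}J_e.
\]
Here a zero coupling is given an independent uniform sign. The operator $P$ multiplies $\hat F(S)$ by $(1-2p)^{|S\cap\cM|}$. For a vertex $i$, define
\[
\Theta_i(W)=\sum_{S:\,\deg_S(i)\ge3}(1-2p)^{2|S\cap\cM|}\hat F(S)^2.
\]

\begin{lemma}\label{lem:quadratic}
Let $\xi>0$. For every sufficiently small $\eps$ there is $h$ such that $\E\min\{1,\Theta_i\}\le\xi+o(1)$ whenever $h/N\le p\le1/2$.
\end{lemma}

\begin{proof}
Reversing all the signs at one vertex does not change $F$. Hence $\hat F(S)=0$ unless all degrees in $S$ are even. Reversing the sign of $J_e$ changes $F$ by at most $2W_e$. Hence
\begin{equation}\label{eq:influence}
\sum_{S\ni e}\hat F(S)^2\le W_e^2.
\end{equation}

Let $b(S)$ be the number of vertices of degree at least three in $S$. Take a set $S$ with even degrees, and split it into its weak part $S^-$ and the rest $S^+$. The sum of $\deg_{S^+}(i)-2$ over the vertices covered by $S^+$ equals $2(|S^+|-v(S^+))$. So $b(S^+)$ is at most this number plus the number of leaves of $S^+$. By parity, every leaf of $S^+$ is an endpoint of an edge of $S^-$. The same is true of every vertex counted in $b(S)$ but not in $b(S^+)$. On the event of Lemma \ref{lem:sparse}, we conclude that
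\[
b(S)\le4|S^-|+2\theta|S\cap\cM|\qquad\text{if }|S\cap\cM|\le\eta N.
\]
If $|S\cap\cM|>\eta N$, then $b(S)\le\eta^{-1}|S\cap\cM|$ and $(1-2p)^{2|S\cap\cM|}\le e^{-4h\eta}$. Together with \eqref{eq:influence}, these bounds give
\[
\sum_i\Theta_i=\sum_Sb(S)(1-2p)^{2|S\cap\cM|}\hat F(S)^2\le4\sum_{e:W_e\le\eps}W_e^2+\bigl(2\theta+\eta^{-1}e^{-4h\eta}\bigr)\sum_{e:W_e\le x_*}W_e^2.
\]
By \eqref{eq:H} and Chebyshev's inequality, w.h.p.\ the last two sums are at most $C\eps^{2-\alpha}N$ and $CN$, with $C=C(\alpha)$. Choose $\eps$ and $\theta$ small, which fixes $\eta$, and then choose $h$ large. Then $\sum_i\Theta_i\le\xi N$ w.h.p., and the claim follows from the symmetry among the sites.
\end{proof}

\subsection{Proof of Proposition \ref{prop:chaos}}

Fix a large even integer $m$, and put $w=m^{-3/4}$ and $b=m^{-1/8}$. In this proof $C$ depends only on $\alpha$. Add a vertex $0$, joined to $[N]$ by independent couplings with the same law as the others. Call the enlarged array $J^\circ$. Choose distinct vertices $i_1,\dots,i_m\in[N]$ uniformly. Let $J^+$ be obtained from $J^\circ$ by replacing each $J^\circ_{0i_l}$ with an independent coupling $s_lw_l$ whose modulus $w_l$ is conditioned to lie in $[w/2,w]$. We call these $m$ edges \emph{special}. We will take $\eps\le w/2$, so that they are moderate.

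Let $F,F^\circ,F^+$ be the values of $\beta^{-1}\ln Z$ for $J,J^\circ,J^+$. Let $\cA$ be the event that $|J^\circ_{0j}|\le1$ for all $j$. It is independent of $J$ and of $(i_l,s_l,w_l)_l$, and $\p(\cA)\to1/e$.

\medskip
\noindent\emph{Step 1: the new vertex has a bounded effect.} We claim that
\begin{equation}\label{eq:step1}
\E[(F^+-F)\1_\cA]\le C+o(1).
\end{equation}
By convexity in the couplings at $0$, we have $F^\circ-F\le\ln2+\sum_jJ^\circ_{0j}\la\sigma_0\sigma_j\ra^\circ$. Since $\la\sigma_e\ra^\circ$ is increasing in $J_e^\circ$, each term of the sum has a nonnegative average over the signs. The symmetry among the sites and the maximal inequality for sums with random signs now give
\begin{align*}
\E[(F^\circ-F)\1_\cA]&\le\ln2+\frac2{N+1}\E\max_\sigma\sum_{e:|J^\circ_e|\le1}J^\circ_e\sigma_e\\
&\le\ln2+\frac2{N+1}\Bigl(2(N+1)\ln2\cdot\E\sum_{e:|J_e^\circ|\le1}(J_e^\circ)^2\Bigr)^{1/2}\le C+o(1).
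\end{align*}
Next, with $\Gamma^\circ$ denoting the functional $\Gamma$ for $J^\circ$,
\[
F^+-F^\circ\le\sum_l|J^\circ_{0i_l}|+\Gamma^\circ\Bigl(\Bigl|\sum_ls_lw_l\sigma_{i_l}\Bigr|\Bigr).
\]
The first term has expectation $o(1)$ on $\cA$. The second is nonnegative. Its average over the $s_l$ is convex and even in each $w_l$, so it can only increase when each $w_l$ is replaced by $w$. As $mw=m^{1/4}$, Lemma \ref{lem:sample}(b) bounds its expectation by $C+o(1)$. (Excluding the vertex $0$ from the sample costs $o(1)$.) This proves \eqref{eq:step1}.

\medskip
\noindent\emph{Step 2: the dependence on the special signs is nearly quadratic.} Average $PF^+$ over the signs of the non-special edges at $0$. Regard the result as a function of $s=(s_1,\dots,s_m)$, with everything else fixed:
\[
\phi(s)=\sum_{I\subseteq[m]}\phi_I\prod_{l\in I}s_l.
\]
We use the same formula for $s\in[-1,1]^m$. Only sets $I$ of even size appear, because reversing all signs at $0$ does not change $PF^+$. Reversing one $s_l$ changes $\phi$ by at most $2w$. So $|\phi_I|\le w\le1$ for $I\ne\emptyset$, and $|\phi(s)-\phi(0)|\le mw$. Put $\zeta=\sum_{|I|\ge3}|\phi_I|$. Since $b^2mw=1$, for all $s\in\{-1,1\}^m$,
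\begin{equation}\label{eq:step2}
\phi(bs)-\phi(0)=b^2\bigl(\phi(s)-\phi(0)\bigr)+\sum_{|I|\ge3}(b^{|I|}-b^2)\phi_I\prod_{l\in I}s_l\le1+\zeta.
\end{equation}

We now make $\zeta$ small. Let $W^\circ$ and $W^+$ be the moduli of $J^\circ$ and $J^+$. Parseval's identity gives $\E[\zeta^2|W^+,(i_l)]\le2^m\Theta_0(W^+)$. Also $\zeta\le2^m$. Therefore
\[
\E\zeta\le2^m\bigl(\E\min\{1,\Theta_0(W^+)\}\bigr)^{1/2}.
\]
The law of $W^+$ has density $\binom Dm/\E\binom Dm$ with respect to the law of $W^\circ$, where $D$ counts the edges at $0$ with modulus in $[w/2,w]$. The variable $D$ is binomial, and its mean has a finite positive limit. So for large $N$ the $L^2$ norm of the density is bounded in terms of $\alpha$ and $m$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:quadratic} for the enlarged system, we can choose $\eps\le w/2$ and $h$, depending on $\alpha$ and $m$, such that
\begin{equation}\label{eq:zeta}
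\E\zeta\le1+o(1).
\end{equation}

\medskip
\noindent\emph{Step 3: a bias produces a linear gain.} Summing over $\sigma_0$ and using Jensen's inequality, we get
\[
F^+=F+\frac1\beta\ln\Bigl\la2\cosh\Bigl(\beta\sum_jJ^+_{0j}\sigma_j\Bigr)\Bigr\ra\ge F+\Bigl\la\Bigl|\sum_jJ^+_{0j}\sigma_j\Bigr|\Bigr\ra.
\]
Let $\tau=\tau(J)$ attain the maximum in the proposition, and let $s^\tau=(\tau_{i_l})_{l\le m}$. The number $\phi(bs^\tau)$ is the mean of $PF^+$ when the special signs are independent with means $b\tau_{i_l}$ and the other signs at $0$ are uniform. After the random reversals, the couplings at $0$ are independent of those inside $[N]$, given $J$ and the moduli. The $l$-th special coupling has mean $(1-2p)bw_l\tau_{i_l}$, and the others have mean zero. Apply the last display to the perturbed array, and use Jensen's inequality again:
\[
\phi(bs^\tau)\ge PF+(1-2p)\,b\,P\Bigl\la\Bigl|\sum_lw_l\tau_{i_l}\sigma_{i_l}\Bigr|\Bigr\ra.
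\]
Here $\tau$ is held fixed when $P$ is applied. For fixed $\sigma$ and $\tau$, the mean of the absolute value over $(i_l,w_l)_l$ is at least $\frac12mw|R(\sigma,\tau)|$.

Combine this with \eqref{eq:step2}, multiply by $\1_\cA$, and take expectations. The reversals preserve the law of the signs, so $\E[(\phi(0)-PF)\1_\cA]=\E[(F^+-F)\1_\cA]$. Since $bmw=m^{1/8}$, the bounds \eqref{eq:step1} and \eqref{eq:zeta} give
\[
\frac{m^{1/8}}{2e}\,\E\max_\tau P\la|R(\sigma,\tau)|\ra\le C+o(1).
\]
The proposition follows by taking $m$ large. \qed

\section{Establishing the Lower Bound for the Gap}\label{sec:lower}

\subsection{Many States at Bounded Cost}

Fix $r\ge1$. We say that $\tau^0,\dots,\tau^r$ are \emph{$\delta$-balanced} if
\[
\Bigl|\frac1N\sum_i\prod_{a\in I}\tau_i^a\Bigr|\le\delta\qquad\text{for every nonempty }I\subseteq\{0,\dots,r\}.
\]

\begin{lemma}\label{lem:states}
For every $\delta\in(0,1)$ there are $\Lambda_0,\beta_0\ge1$ with the following property. For $\beta\ge\beta_0$, one can define random configurations $\tau^0,\dots,\tau^r$ jointly with $J$ so that, with probability at least $1-\delta-o(1)$, they are $\delta$-balanced and
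\[
G_N(B_a)\ge e^{-\beta\Lambda_0}\quad\text{for all }a,\qquad\text{where }B_a=\{\sigma:R(\sigma,\tau^a)^2\ge1-\delta\}.
\]
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:chaos} with $\delta'=2^{-r-1}\delta^2/3$. Given $J$, take independent copies $J^{(0)},\dots,J^{(r)}$ of $J'$, and sample $\tau^a$ from the Gibbs measure $G^{(a)}$ of $J^{(a)}$. If $a\in I$, then $\tau^a$ and the product of the other configurations indexed by $I$ are independent given $J$. So the quantity in the definition of balance has mean at most $\delta'+o(1)$. By Markov's inequality, balance fails with probability at most $\delta/3+o(1)$.

The array $J^{(a)}$ has the law of $J$. Use \eqref{eq:tanh2} and Proposition \ref{prop:wegner} with $k=1$ and $\Delta=1/\beta_0$ to get
\[
\E G^{(a)}(B_a^c)\le\delta^{-1}\E\la1-R_2^2\ra\le\frac C{\delta\beta_0}+o(1).
\]
If $\beta_0$ is large, then $G^{(a)}(B_a)\ge1/2$ for all $a$, except with probability $\delta/3+o(1)$. Finally, $\E\|J^{(a)}-J\|_1\le x_*h\eps^{-\alpha}+o(1)$. So for a large constant $\Lambda_1$, all these norms are at most $\Lambda_1$, except with probability $\delta/3+o(1)$. On that event $G_N\ge e^{-2\beta\Lambda_1}G^{(a)}$. Take $\Lambda_0=2\Lambda_1+1$.
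\end{proof}

The next lemma ensures that the Hebbian rule favors only the stored configurations. It is a qualitative version of a theorem of Friedgut, Kalai and Naor \cite{FKN}.

\begin{lemma}\label{lem:FKN}
For every $\rho\in(0,1)$ there is $\eta\in(0,\rho)$, depending only on $r$ and $\rho$, with the following property. If $\tau^0,\dots,\tau^r$ are $\eta$-balanced and $\sum_aR(\sigma,\tau^a)^2\ge1-\eta$, then $|R(\sigma,\tau^a)|\ge1-\rho$ for some $a$.
\end{lemma}

\begin{proof}
Otherwise, take counterexamples with $\eta\to0$. Along a subsequence, the empirical law of $(\sigma_i,\tau_i^0,\dots,\tau_i^r)$ converges to the law of a vector of signs $(y,z_0,\dots,z_r)$. The $z_a$ are independent and uniform. The numbers $c_a=\E yz_a$ satisfy $\sum_ac_a^2\ge1$ and $|c_a|\le1-\rho$. Equality holds in Bessel's inequality, so $y=\sum_ac_az_a$. Then $y^2=1$ forces $c_ac_b=0$ for $a\ne b$. Hence some $|c_a|$ equals $1$, a contradiction.
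\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}(i) for Finite $\beta$}

Let $\rho=\min\{q/3,1/10\}$, take $\eta$ from Lemma \ref{lem:FKN}, and set $\gamma=\eta/2$ and $\delta=\gamma/(40(r+1))$. Take $\Lambda_0$, $\beta_0$ and $\tau^0,\dots,\tau^r$ from Lemma \ref{lem:states}. Put
\[
\Lambda=\frac{\Lambda_0}\delta,\qquad\omega=(r+1)\delta\Lambda=\frac{\gamma\Lambda}{40},\qquad L=(2r+3)\Lambda,\qquad C_0=\max\{\beta_0,4(r+1)\ln(r+3)\}.
\]
Note that $\omega\ge2\Lambda_0\ge2$. Let $0<\Delta\le1$ and $\beta\ge C_0/\Delta$. Write $\varrho_a(\sigma)=R(\sigma,\tau^a)$ and $A_a=\{\sigma:|\varrho_a(\sigma)|\ge1-\rho\}$. Then $B_a\subseteq A_a$. Replacing $\sigma\in A_a$ by the nearer of $\pm\tau^a$ changes any overlap by at most $\rho$. So, when the $\tau^a$ are $\delta$-balanced, $\delta+2\rho\le q$ gives
\begin{equation}\label{eq:product}
A_0\times\dots\times A_r\subseteq\cO.
\end{equation}

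\medskip
\noindent\emph{Step 1: sampling the edges.} Take independent uniform edges $e_1,\dots,e_m$, and define
\[
S_a(\sigma)=\frac1m\sum_l\sigma_{e_l}\tau^a_{e_l},\qquad\mathcal B=\{\sigma:|S_a(\sigma)-\varrho_a(\sigma)^2|>\delta\text{ for some }a\}.
\]
By Lemma \ref{lem:sample}(a) and Markov's inequality, with probability at least $3/4-o(1)$ we have $\Gamma(\sqrt m|S_a-\varrho_a^2|)\le C_1$ for all $a$, where $C_1=C_1(\alpha,r)$. On this event $G_N(\mathcal B)\le(r+1)\exp(\beta(C_1-\delta\sqrt m))$. Fix $m\ge L$, independently of $\beta$ and $\Delta$, so large that this implies
\begin{equation}\label{eq:bad}
G_N(\mathcal B)\le e^{-\beta L}.
\end{equation}
With probability at least $1/2-o(1)$, both \eqref{eq:bad} and the conclusion of Lemma \ref{lem:states} hold. In Steps 2 and 3 we fix such a realization.

\medskip
\noindent\emph{Step 2: producing a tie.} For $y\in[-1/m,1/m]^m$ and $t\in[0,2\Lambda]^{r+1}$, define $x=x(y,t)$ by
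\[
x_l=y_l+\frac1m\sum_at_a\tau^a_{e_l}.
\]
Since $m\ge L$, we have $x\in[-1,1]^m$. Passing from $J$ to $J^x$ adds to $U_N$ the function $V(\sigma)=\sum_ly_l\sigma_{e_l}+\sum_at_aS_a(\sigma)$. It satisfies $|V|\le L$ everywhere, and
\begin{equation}\label{eq:V}
\Bigl|V-\sum_at_a\varrho_a^2\Bigr|\le1+2\omega\le3\omega\qquad\text{outside }\mathcal B.
\end{equation}
Fix $y$, and set
\[
f_a(t)=\frac1\beta\ln\bigl\la\1_{A_a\setminus\mathcal B}\,e^{\beta V}\bigr\ra.
\]
We claim that on the cube $\mathcal C=\{t:|t_a-\Lambda|\le40\omega\text{ for all }a\}$,
\begin{equation}\label{eq:near}
|f_a(t)-t_a|\le25\omega.
\end{equation}
On $B_a\setminus\mathcal B$, the bound \eqref{eq:V} gives $V\ge t_a(1-\delta)-3\omega\ge t_a-4\omega$. Moreover $G_N(B_a\setminus\mathcal B)\ge e^{-\beta\Lambda_0}-e^{-\beta L}\ge e^{-\beta\omega}$. Hence $f_a(t)\ge t_a-5\omega$. For the other direction, the matrix $(R(\tau^a,\tau^b))_{a,b}$ has norm at most $1+r\delta$, so $\sum_b\varrho_b^2\le1+r\delta$. On $A_a$ this gives $\sum_{b\ne a}\varrho_b^2\le r\delta+2\rho\le1/4$, and therefore
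\[
\sum_bt_b\varrho_b^2=t_a\sum_b\varrho_b^2+\sum_{b\ne a}(t_b-t_a)\varrho_b^2\le t_a+2\omega+20\omega.
\]
With \eqref{eq:V}, this proves \eqref{eq:near}.

Let $u\in[\Lambda,\Lambda+1]$. By \eqref{eq:near}, the continuous map $t\mapsto(u+t_a-f_a(t))_a$ sends $\mathcal C$ into itself. Brouwer's theorem gives a point $t(u)\in\mathcal C$ with
\[
f_0(t(u))=\dots=f_r(t(u))=u.
\]
At this point the remaining configurations do not dominate. Outside $\mathcal B\cup\bigcup_aA_a$, Lemma \ref{lem:FKN} and \eqref{eq:V} give $V\le(1+\gamma)(1-2\gamma)\Lambda+3\omega\le u$. The set $\mathcal B$ contributes at most $1$ to $\la e^{\beta V}\ra$, by \eqref{eq:bad}. Thus $\la e^{\beta V}\ra\le(r+3)e^{\beta u}$, and every $A_a$ has mass at least $1/(r+3)$ under the Gibbs measure of $J^x$. Write $\cE^x$ for the value of $\cE_N(\beta)$ at $J^x$. By \eqref{eq:product},
\begin{equation}\label{eq:tie}
\cE^{x(y,t(u))}\le\frac{(r+1)\ln(r+3)}\beta\le\frac\Delta4.
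\end{equation}

\medskip
\noindent\emph{Step 3: the volume of the near ties.} Use the values $u=\Lambda,\Lambda+\Delta,\dots$ in $[\Lambda,\Lambda+1]$. There are at least $1/\Delta$ of them. Since $f_0$ is $1$-Lipschitz for the $\ell^1$ norm, the points $t(u)$ are at mutual $\ell^1$ distance at least $\Delta$. The $\ell^1$ balls of radius $\Delta/(8(r+1))$ around them are therefore disjoint, and they lie in $[0,2\Lambda]^{r+1}$. The map $t\mapsto x(y,t)$ is also $1$-Lipschitz for the $\ell^1$ norms. So \eqref{eq:tie} gives $\cE^x\le\Delta/2$ on these balls, whose total volume is at least $c_r\Delta^r$.

This holds for every $y$. Hence, for independent uniform $y$ and $t$, we have $\cE^{x(y,t)}\le\Delta/2$ with probability at least $c_r(2\Lambda)^{-r-1}\Delta^r$. The law of $x(y,t)$ is supported on $[-1,1]^m$ and has density at most $(m/2)^m$. It follows that
\begin{equation}\label{eq:volume}
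2^{-m}\,\mathrm{Leb}\{x\in[-1,1]^m:\cE^x\le\Delta/2\}\ge c'\Delta^r,\qquad c'=c_r(2\Lambda)^{-r-1}m^{-m}.
\end{equation}

\medskip
\noindent\emph{Step 4: removing the added bonds.} The function $\Phi_N=\min\{1,(2-2\cE_N(\beta)/\Delta)_+\}$ is bounded and Lipschitz in $J$, uniformly in $N$ and $\beta$. By Lemma \ref{lem:plant}, dominated convergence and \eqref{eq:volume},
\[
\p(\cE_N(\beta)\le\Delta)\ge\E\Phi_N(J)=2^{-m}\int_{[-1,1]^m}\E\Phi_N(J^x)\,dx+o(1)\ge\tfrac12c'\Delta^r-o(1).
\]
The constant $c'$ depends only on $\alpha,r,q$. \qed

\subsection{Proof of Theorem \ref{thm:gap} at Zero Temperature}

Since $e^{\beta\max U_N}\le Z_N\le2^Ne^{\beta\max U_N}$ and $|\cO|\le2^{(r+1)N}$, we have
\[
|\cE_N(\beta)-\cE_N(\infty)|\le\frac{(r+1)N\ln2}\beta.
\]
Our bounds for finite $\beta$ are uniform, so we may use them at $\beta=N^2$. Applied with $\Delta/2$ and $2\Delta$, they give (i) and (ii) for $\beta=\infty$, after changing $c$ and $C$ by a factor $2^r$.

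For (iii), apply Lemma \ref{lem:states} with any $\delta\le q/3$. On its event, $B_0\times\dots\times B_r\subseteq\cO$ as in \eqref{eq:product}. Hence $\cE_N(N^2)\le(r+1)\Lambda_0$ with probability at least $1-\delta-o(1)$. \qed

\section{Establishing the Overlap Estimates}\label{sec:overlap}

In this section $\beta$ is fixed as $N\to\infty$.

\subsection{Proof of Theorem \ref{thm:rate}}

Expanding the square gives
\[
\la1-R_{2k}^2\ra=\frac2{N^2}\sum_e\bigl(1-\la\sigma_e\ra^{2k}\bigr).
\]
The upper bound follows from \eqref{eq:tanh2} and Proposition \ref{prop:wegner} with $\Delta=(1+\ln k)/\beta$.

For the lower bound, take $r=1$ and $q=1/2$. If $(\sigma^0,\sigma^1)\in\cO$, then $\sigma_e^0\ne\sigma_e^1$ for at least $3/8$ of all edges. So for at least $1/8$ of the edges, the probability of $\sigma_e^0\ne\sigma_e^1$ given $\cO$ is at least $1/4$. For these edges,
\[
1-\la\sigma_e\ra^2=2\la\1_{\{\sigma^0_e\ne\sigma^1_e\}}\ra\ge\tfrac12e^{-\beta\cE_N(\beta)},
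\qquad\text{so}\qquad
1-\la\sigma_e\ra^{2k}\ge1-\exp\bigl(-\tfrac k2e^{-\beta\cE_N(\beta)}\bigr).
\]
Let $\beta\ge C_0$ and $\Delta=\min\{1,(C_0+\ln k)/\beta\}$. On the event $\{\cE_N(\beta)\le\Delta\}$, the last expression is at least $1-\exp(-e^{-C_0}/2)$. By Theorem \ref{thm:gap}(i), this event has probability at least $c\Delta-o(1)$. \qed

\subsection{Proof of Theorem \ref{thm:replicas}}

We have $\la\1_\cO\ra=e^{-\beta\cE_N(\beta)}$. Therefore
\[
e^{-C_0}\,\p\bigl(\cE_N(\beta)\le C_0/\beta\bigr)\le\E\la\1_\cO\ra\le\sum_{j\ge1}e^{1-j}\,\p\bigl(\cE_N(\beta)\le j/\beta\bigr).
\]
For $\beta\ge C_0$, both bounds follow from Theorem \ref{thm:gap}. \qed

\subsection{Proof of Corollary \ref{cor:var}}

First we show that
\begin{equation}\label{eq:mean}
\E\la1-Y\ra\le C_2/\beta+o(1).
\end{equation}
For $Y=R_2^2$, this is part of Theorem \ref{thm:rate}. For $Y=Q_K$, condition on $\sG_K$ and integrate the bound $1-\la\sigma_e\ra^2\le4e^{-2\beta|\kappa_e|}$ over $J_e$, as in \eqref{eq:edge}. Both variances are at most $\E\la(1-Y)^2\ra\le2\E\la1-Y\ra$. This proves the upper bounds.

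For the lower bounds, take $r=1$ and $q=1/2$. By Lemma \ref{lem:graph}(b) with $\eta=1/4$, w.h.p.\ $Y\le1/2$ on $\cO$. Let $c$ and $C_0$ be the constants of Theorem \ref{thm:gap}(i). Fix $s\ge C_0$ with $cs\ge4C_2+1$, and let $\beta\ge s$. With probability at least $cs/\beta-o(1)$,
\begin{equation}\label{eq:mass}
\la\1_{\{Y\le1/2\}}\ra\ge e^{-s}.
\end{equation}
By \eqref{eq:mean}, $\la Y\ra<3/4$ with probability at most $4C_2/\beta+o(1)$. So with probability at least $1/\beta-o(1)$, both \eqref{eq:mass} and $\la Y\ra\ge3/4$ hold, and then $\la Y^2\ra-\la Y\ra^2\ge e^{-s}/16$. This bounds the thermal variance from below. Finally, \eqref{eq:mass} implies $1-\la Y\ra\ge e^{-s}/2$. Hence
\[
\mathrm{Var}(\la Y\ra)=\E\bigl(1-\la Y\ra\bigr)^2-\bigl(\E\la1-Y\ra\bigr)^2\ge\frac{e^{-2s}}{4\beta}-\frac{C_2^2}{\beta^2}-o(1),
\]
which gives the remaining bound for large $\beta$. \qed

{\footnotesize
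\begin{thebibliography}{99}

\bibitem{AC} {\sc Aizenman, M., and Contucci, P.} On the stability of the quenched state in mean-field spin-glass models. {\em J. Stat. Phys. 92} (1998), 765--783.

\bibitem{AL} {\sc Aronow, P. M., and Lopatto, P.} Overlap structure of mixed even $p$-spin models. arXiv:2609.17442 (2026).

\bibitem{Cha09} {\sc Chatterjee, S.} Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381 (2009).

\bibitem{Cha23} {\sc Chatterjee, S.} Spin glass phase at zero temperature in the Edwards--Anderson model. arXiv:2301.04112 (2023).

\bibitem{CHL} {\sc Chen, W.-K., Handschy, M., and Lerman, G.} On the energy landscape of the mixed even $p$-spin model. {\em Probab. Theory Relat. Fields 171} (2018), 53--95.

\bibitem{CKS} {\sc Chen, W.-K., Kim, H., and Sen, A.} Some rigorous results on the L\'evy spin glass model. arXiv:2303.06084 (2023).

\bibitem{CKS2} {\sc Chen, W.-K., Kim, H., and Sen, A.} Disorder chaos in short-range, diluted, and L\'evy spin glasses. arXiv:2404.09409 (2024).

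\bibitem{CB} {\sc Cizeau, P., and Bouchaud, J.-P.} Mean field theory of dilute spin-glasses with power-law interactions. {\em J. Phys. A 26} (1993), L187.

\bibitem{FPR} {\sc Franz, S., Parisi, G., and Ricci-Tersenghi, F.} Replica symmetry breaking in long-range spin glasses: the Dyson hierarchical model and the one-dimensional ring, with and without a random field. arXiv:2612.47081 (2026).

\bibitem{FKN} {\sc Friedgut, E., Kalai, G., and Naor, A.} Boolean functions whose Fourier transform is concentrated on the first two levels. {\em Adv. Appl. Math. 29} (2002), 427--437.

\bibitem{GG} {\sc Gheissari, R., and Grant, C.} Metastability in Glauber dynamics for heavy-tailed spin glasses. arXiv:2407.11874 (2024).

\bibitem{Hoe} {\sc Hoeffding, W.} Probability inequalities for sums of bounded random variables. {\em J. Amer. Statist. Assoc. 58} (1963), 13--30.

\bibitem{Hop} {\sc Hopfield, J. J.} Neural networks and physical systems with emergent collective computational abilities. {\em Proc. Natl. Acad. Sci. USA 79} (1982), 2554--2558.

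\bibitem{JL} {\sc Jagannath, A., and Lopatto, P.} Existence of the free energy for heavy-tailed spin glasses. arXiv:2211.09879 (2022).

\bibitem{JEM} {\sc Janzen, K., Engel, A., and M\'ezard, M.} Thermodynamics of the L\'evy spin glass. {\em Phys. Rev. E 82} (2010), 021127.

\bibitem{Lop} {\sc Lopatto, P.} Full replica symmetry breaking in the Sherrington--Kirkpatrick model. arXiv:2607.11756 (2026).

\bibitem{MPV} {\sc M\'ezard, M., Parisi, G., and Virasoro, M.} {\em Spin Glass Theory and Beyond}. World Scientific, 1987.

\bibitem{Min} {\sc Minami, N.} Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. {\em Comm. Math. Phys. 177} (1996), 709--725.

\bibitem{NMB} {\sc Neri, I., Metz, F. L., and Boll\'e, D.} The phase diagram of L\'evy spin glasses. {\em J. Stat. Mech.} (2010), P01010.

\bibitem{Pan} {\sc Panchenko, D.} The M\'ezard--Parisi ansatz via the Franz--De Sanctis identities. arXiv:2612.20232 (2026).

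\bibitem{Weg} {\sc Wegner, F.} Bounds on the density of states in disordered systems. {\em Z. Phys. B 44} (1981), 9--15.

\end{thebibliography}
}

\end{document}
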